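\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathscr W}

\begin{document}

\title[A criterion for moderate deviations]
{A necessary and sufficient condition for moderate deviations at the scales $n^\alpha$ under exponential weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\frac12<\alpha<1$ and $S_n=\sum_{i=1}^nH(X_{i-1})$, where $(X_n)$ is a stationary Markov chain and $H$ is a centered vector-valued function. We assume that bounded Lipschitz functions of the summands decorrelate exponentially fast. Then $S_n/n^\alpha$ obeys the moderate deviation principle with a quadratic rate function if and only if
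$$
\lim_{n\to\infty}\frac1n\log P\big(|S_n|>n^{\alpha/(2\alpha-1)}\big)=-\infty .
$$
Neither irreducibility nor the Markov property is used. For iterated random Lipschitz maps, the uniform contraction and the Cram\'er condition of Delyon, Juditsky and Liptser are replaced by one moment condition on a product of two perpetuities. This condition is sufficient for all Lipschitz and some discontinuous $H$. It is necessary for the centered sums of the affine recursion with the same coefficients.
\end{abstract}

\maketitle

\section{Introduction and discussion}

Consider a Markov chain $(X_n)_{n\ge0}$ with an invariant probability measure $\mu$, and a measurable $\mathbb R^p$-valued function $H$ with $\int|H|\,d\mu<\infty$ and $\int H\,d\mu=0$. Unless a starting point is indicated, $X_0$ has the law $\mu$. Fix $\frac12<\alpha<1$ and put
$$
Y_i=H(X_{i-1}),\qquad S_n=\sum_{i=1}^nY_i,\qquad
v_n=n^{2\alpha-1},\qquad \gamma=2-\frac1\alpha\in(0,1).
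$$
We say that the \emph{moderate deviation principle} (MDP) holds if, for some nonnegative definite matrix $B$, the family $S_n/n^\alpha$ obeys the large deviation principle (LDP) with speed $v_n$ and rate function
$$
I_B(y)=\sup_{a\in\mathbb R^p}\Big(\langle a,y\rangle-\frac12\langle a,Ba\rangle\Big).
$$
This function equals $\frac12\langle y,B^\oplus y\rangle$ on the range of $B$, where $B^\oplus$ is the pseudoinverse, and is infinite elsewhere. With $^*$ denoting transposition, the expected matrix is
\begin{equation}\label{B}
B=EY_1Y_1^*+\sum_{k\ge2}\big(EY_1Y_k^*+EY_kY_1^*\big).
\end{equation}

Delyon, Juditsky and Liptser \cite{DJL} studied the chain
\begin{equation}\label{rec}
X_n=f(X_{n-1},\xi_n)
\end{equation}
in $\mathbb R^d$, where $(\xi_n)$ is i.i.d.\ and independent of $X_0$. Such a chain need not be irreducible. They proved the MDP for every $\alpha$ when $f$ is Lipschitz and a uniform contraction in its first argument, $Ee^{\delta|\xi_1|}<\infty$ for some $\delta>0$, and $H$ is Lipschitz. We ask for exactly which chains, functions and exponents the conclusion is true.

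For independent summands the answer is known (see Ledoux \cite{Le}, Eichelsbacher and L\"owe \cite{EL}). The MDP holds if and only if
\begin{equation}\label{iid}
Ee^{\lambda|Y_1|^\gamma}<\infty\quad\text{for all }\lambda>0 .
\end{equation}
For Harris chains, conditions of this kind can be imposed on the regeneration cycles (see Djellout and Guillin \cite{DG}, Chen and Guillin \cite{CG}, Douc, Guillin and Moulines \cite{DGM}). Other sufficient conditions are due to Worms \cite{Wo} for stable autoregressions, and to Dedecker, Merlev\`ede, Peligrad and Utev \cite{DMPU} for bounded stationary sequences.

The work closest to ours is that of Merlev\`ede, Peligrad and Rio \cite{MPR}. Suppose that the $\tau$-mixing coefficients are $O(e^{-ck^\beta})$ and that $P(|Y_1|>x)=O(e^{-cx^a})$. At the scales $n^\alpha$, their theorem gives the MDP when
\begin{equation}\label{mpr}
\frac1\gamma>\frac1\beta+\frac1a .
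\end{equation}
For $\beta=a=1$ this means $\alpha<\frac23$, so the theorem of \cite{DJL} is not recovered. Recently Jirak \cite{Ji} obtained Cram\'er-type asymptotics for functions of i.i.d.\ sequences, in ranges that are optimal under given bounds on the moments and the dependence coefficients. Such results do not decide the question for an individual sequence. In fact, the law of $Y_1$ does not decide it even under exponential decay of dependence (Section \ref{sec-ex}).

We show that, for stationary summands with exponential decay of dependence (Assumption \ref{A1} with $\beta=1$), the MDP is equivalent to each of the conditions
\begin{gather}
Ee^{\lambda Z^\gamma}<\infty\ \text{ for all }\lambda>0,
\qquad\text{where } Z=\sup_{n\ge0}\big(|S_n|-n\big),\label{Z}\\
\lim_{n\to\infty}\frac1n\log P\big(|S_n|>n^{\theta}\big)=-\infty,
\qquad\text{where } \frac1\alpha+\frac1\theta=2 .\label{dual}
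\end{gather}
The first is \eqref{iid} with $Z$ in place of $|Y_1|$. The second is the one to verify in practice. Since $\theta>1$, it requires no cancellation between the summands, and a crude bound for $\sum|Y_i|$ is often enough. In this way we find the exact replacement for the assumptions of \cite{DJL} in terms of the random Lipschitz constant of $f(\cdot,\xi_1)$ and the displacement of a base point. Only the scales $n^\alpha$ are considered.

The proof does not use the Poisson equation. Its main step is to truncate sums over short blocks and to control the error by selecting the maximal dyadic intervals on which the sum is abnormally large, as in the Calder\'on--Zygmund decomposition. These intervals are counted by a recursion in their number. The truncated sums are treated by a repeated use of Bernstein's long and short blocks, in the spirit of the Laplace transform estimates of \cite{MPR}.

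\section{Formulation of main results}

An \emph{interval} is a finite set of consecutive integers. We write $|\cdot|$ for the Euclidean norm and also for the length of an interval. The letters $c,C$ denote positive constants that may change from line to line, and $\log0=-\infty$.

A function $F$ of $(y_i)_{i\in U}$, $y_i\in\mathbb R^p$, is \emph{$\Lambda$-Lipschitz} if
$|F(y)-F(y')|\le\Lambda\sum_{i\in U}|y_i-y_i'|$.
A \emph{test variable} on an interval $U$ is a random variable $F((Y_i)_{i\in U})$, where $F$ is complex-valued, $1$-Lipschitz and bounded by $1$.

\begin{assumption}\label{A1}
There are $\beta\in(0,1]$ and $c_0,C_0>0$ such that, for all $n,g\ge1$,
$$
|EFG-EF\,EG|\le C_0n^{C_0}e^{-c_0g^\beta}
$$
whenever $F$ and $G$ are test variables on two subintervals of $[1,n]$ separated by at least $g$ indices.
\end{assumption}

This is weak dependence in the sense of Doukhan and Louhichi \cite{DL}. It holds for every measurable $H$ if the $n$-step transition kernels satisfy
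\begin{equation}\label{tv}
\int\|P_x^{(n)}-\mu\|_{\sf tv}\,\mu(dx)\le Ce^{-cn^\beta}.
\end{equation}
It also holds for the chain \eqref{rec} if
\begin{equation}\label{cpl}
E\big(1\wedge|H(X_n)-H(X_n')|\big)\le Ce^{-cn^\beta},
\end{equation}
where $X'$ has the same noise as $X$ and an independent initial point with the law $\mu$ (see Section \ref{sec-wd}). For $\beta=1$, \eqref{cpl} is a weak form of the geometric moment contraction of Wu and Shao \cite{WS}.

Let $\mathbf S_n(t)$, $0\le t\le1$, be the linear interpolation of $\mathbf S_n(k/n)=S_k$. The \emph{functional MDP} is the LDP for $\mathbf S_n/n^\alpha$ in $C([0,1],\mathbb R^p)$ with speed $v_n$. Its rate function is $\int_0^1I_B(\dot\varphi(t))\,dt$ for absolutely continuous $\varphi$ with $\varphi(0)=0$, and is infinite otherwise.

We take $\alpha<1/(2-\beta)$, which is no restriction when $\beta=1$, and set
$$
\theta=\frac\beta\gamma=\frac{\alpha\beta}{2\alpha-1}>1,\qquad
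r=-\varlimsup_{n\to\infty}\frac1{n^\beta}\log P\big(|S_n|>n^\theta\big)\in[0,\infty].
$$

\begin{theorem}\label{T1}
Let $(Y_i)$ be any stationary sequence of centered integrable vectors satisfying Assumption \ref{A1}, and let $\frac12<\alpha<1/(2-\beta)$. The following are equivalent:
\begin{enumerate}
\item[(i)] the MDP holds;
\item[(ii)] condition \eqref{Z} holds;
\item[(iii)] $r=\infty$;
\item[(iv)] the functional MDP holds.
\end{enumerate}
In this case $B$ is given by the absolutely convergent series \eqref{B}.

Moreover, $S_n/n^\alpha$ is exponentially tight with speed $v_n$ if and only if $Ee^{\lambda Z^\gamma}<\infty$ for some $\lambda>0$, and this is equivalent to $r>0$.
\end{theorem}

\begin{remark}
For $\beta=1$, (iii) is \eqref{dual}. Since $P(|S_n|>n^\theta)\le nP(|Y_1|>n^{\theta-1})$, the tail bound of \cite{MPR} and \eqref{mpr} imply (iii). By (ii), the MDP for one exponent in the stated range implies it for all smaller exponents above $\frac12$. For $\beta<1$, the restriction on $\alpha$ cannot be relaxed in the implication (ii)$\Rightarrow$(i); see Section \ref{sec-ex}.
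\end{remark}

For the chain \eqref{rec}, let $X_n^x$ and $S_n^x$ correspond to $X_0=x$ and the same noise.

\begin{theorem}\label{T2}
Let $0<\beta\le1$ and $\frac12<\alpha<1/(2-\beta)$, and let $x$ be a point such that
\begin{equation}\label{cplx}
E\big(1\wedge|H(X_n^x)-H(X_n)|\big)\le Ce^{-cn^\beta}.
\end{equation}
The functional MDP holds for $(S_n^x)$ if and only if $r=\infty$ and
\begin{equation}\label{start}
\lim_{n\to\infty}\frac1{n^\beta}\log P\Big(\max_{k\le n}|S_k^x|>\eps n^\theta\Big)=-\infty
\quad\text{for all }\eps>0 .
\end{equation}
The matrix $B$ is then given by \eqref{B}.
\end{theorem}

We return now to the setting of \cite{DJL}. Let the chain \eqref{rec} take values in a complete separable metric space with metric $d$ and base point $o$.

\begin{assumption}\label{A2}
There are finite nonnegative measurable functions $\varrho$ and $\eta$ such that $P(\eta(\xi_1)>0)>0$ and, for all $x,y,w$,
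$$
d\big(f(x,w),f(y,w)\big)\le\varrho(w)\,d(x,y),\qquad d\big(f(o,w),o\big)\le\eta(w).
$$
\end{assumption}

Write $\varrho_n=\varrho(\xi_n)$ and $\eta_n=\eta(\xi_n)$; these two variables may be dependent. Introduce the perpetuities
$$
R=\sum_{i\ge1}\varrho_1\cdots\varrho_{i-1}\,\eta_i,\qquad
T=\sum_{i\ge1}\varrho_1\cdots\varrho_{i-1},
$$
and let $T'$ be a copy of $T$ independent of $R$. Our condition is
\begin{equation}\label{RT}
Ee^{\lambda(RT')^\gamma}<\infty\quad\text{for all }\lambda>0 .
\end{equation}
Denote by $\osc(H,x,t)$ the diameter of the image under $H$ of the open ball with center $x$ and radius $t$.

\begin{theorem}\label{T3}
Let Assumption \ref{A2} hold and let $\frac12<\alpha<1$.

{\rm(a)} Under \eqref{RT}, the chain has a unique invariant probability measure $\mu$, and $\int d(x,o)\mu(dx)<\infty$. Let $H$ be a Borel function with $\int H\,d\mu=0$ and
\begin{equation}\label{H}
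|H(x)|\le C\big(1+d(x,o)\big),\qquad
\int\big(1\wedge\osc(H,x,t)\big)\mu(dx)\le Ct^c\quad(0<t\le1).
\end{equation}
Then the functional MDP holds, with the matrix \eqref{B}, for the stationary chain and for every starting point.

{\rm(b)} Let $E\varrho_1<1$ and $E\eta_1<\infty$. For the stationary chain $X_n=\varrho_nX_{n-1}+\eta_n$ on $[0,\infty)$ and $H(x)=x-ER$, the MDP holds if and only if \eqref{RT} holds.
\end{theorem}

Condition \eqref{H} is met by all Lipschitz and H\"older functions. It is also met by centered indicators of sets whose boundaries have $t$-neighborhoods of $\mu$-measure $O(t^c)$. Under the Cram\'er condition, \eqref{RT} becomes explicit.

\begin{corollary}\label{C}
Let Assumption \ref{A2} hold, let $Ee^{\delta\eta_1}<\infty$ for some $\delta>0$, and put $b=(3\alpha-2)/(1-\alpha)$. Then \eqref{RT} follows from
\begin{equation}\label{edge}
\varrho_1\le1\ \text{a.s.},\qquad \lim_{s\downarrow0}s^b\log P(\varrho_1>1-s)=-\infty .
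\end{equation}
If also $P(\eta_1>x)\ge e^{-Cx}$ for all large $x$, then \eqref{RT} and \eqref{edge} are equivalent.
\end{corollary}

\begin{remark}
Given $\varrho_1\le1$, condition \eqref{edge} means $P(\varrho_1=1)<1$ for $\alpha<\frac23$, and $P(\varrho_1=1)=0$ for $\alpha=\frac23$.

The contraction assumption of \cite{DJL}, in the form used in the proof there, says that $\varrho$ is a constant less than $1$. Then \eqref{edge} holds for every $\alpha$, so the main theorem of \cite{DJL} is a special case. So is the linear recursion with a stable matrix and Cram\'er noise, since such a matrix is a contraction in a suitable norm.
\end{remark}

\section{Preliminaries}

Let $\W$ be the class of nonnegative random variables $\zeta$ with $Ee^{\lambda\zeta^\gamma}<\infty$ for all $\lambda>0$. Equivalently, $x^{-\gamma}\log P(\zeta>x)\to-\infty$ as $x\to\infty$. A sequence $D_n$ is called \emph{negligible} if $v_n^{-1}\log P(|D_n|>\eps n^\alpha)\to-\infty$ for all $\eps>0$. Adding a negligible sequence does not affect an MDP \cite[Theorem 4.2.13]{DZ}. Since $\log n=o(v_n)$, polynomial factors in front of probabilities play no role.

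\subsection{Weak dependence}\label{sec-wd}
Under \eqref{tv}, Assumption \ref{A1} follows from the Markov property. Assume \eqref{cpl}, and let $F$ depend on $X_0,\dots,X_u$. Replace $X_u$ by an independent variable with the law $\mu$ and keep the later noise. This turns the later test variable $G$ into a variable $G'$ that has the same law and is independent of $F$. Hence
$$
|EFG-EF\,EG|\le E|G-G'|\le2\sum_{k>g}E\big(1\wedge|H(X_k)-H(X_k')|\big)\le Ce^{-cg^\beta}.
$$

We shall use Assumption \ref{A1} for several factors. Let $F_1,\dots,F_k$ be $\Lambda$-Lipschitz functions of the $Y_i$ on successive subintervals of $[1,2n]$ separated by at least $g$ indices, with $|F_j|\le1$ and $\Lambda\ge1$. Then $F_1\cdots F_{j-1}/\Lambda$ and $F_j/\Lambda$ are test variables. Splitting off one factor at a time, we get
\begin{equation}\label{prod}
\Big|E\prod_jF_j-\prod_jEF_j\Big|\le C\Lambda^2n^Ce^{-c_0g^\beta}.
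\end{equation}

\subsection{Consequences of stationarity}\label{sec-nec}

\begin{lemma}\label{L-nec}
Let $(Y_i)$ be any stationary sequence and let $\frac12<\alpha<1$. Suppose that, for some $K,\rho>0$,
\begin{equation}\label{Krho}
\varlimsup_{n\to\infty}v_n^{-1}\log P(|S_n|\ge Kn^\alpha)\le-\rho .
\end{equation}
Then
\begin{align}
\varlimsup_{n\to\infty}v_n^{-1}\log P\Big(\max_{k\le n}|S_k|>3Kn^\alpha\Big)&\le-\rho,\label{max}\\
\varlimsup_{x\to\infty}x^{-\gamma}\log P(Z>x)&\le-\rho(3K)^{-\gamma}.\label{Ztail}
\end{align}
In particular, exponential tightness implies $Ee^{\lambda Z^\gamma}<\infty$ for some $\lambda>0$, and the MDP implies $Z\in\W$.
\end{lemma}

\begin{proof}
The variable $S_k$ has the law of $S_{n+k}-S_n$. So, for $k\le n$,
$$
P(|S_k|>3Kn^\alpha)\le P(|S_n|\ge Kn^\alpha)+P\big(|S_{n+k}|\ge K(n+k)^\alpha\big),
$$
and summation over $k$ gives \eqref{max}. For large $n$ and all $k>n$ we have $k\ge Kk^\alpha$. Therefore
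$$
P(Z>3Kn^\alpha)\le P\Big(\max_{k\le n}|S_k|>3Kn^\alpha\Big)+\sum_{k>n}P(|S_k|\ge Kk^\alpha)
\le e^{-(\rho-o(1))v_n}.
$$
Since $v_n=(n^\alpha)^\gamma$, this proves \eqref{Ztail}.

Exponential tightness gives \eqref{Krho} for some $K$ and $\rho$. Since $I_B(y)\ge c|y|^2$, the MDP gives it for every $K$ with $\rho=cK^2$, and we let $K\to\infty$ in \eqref{Ztail}.
\end{proof}

We also have $P(|S_n|>n^\theta)\le P(Z>n^\theta-n)$, with $\theta>1$ and $\theta\gamma=\beta$. Consequently,
\begin{equation}\label{Zr}
Ee^{\lambda Z^\gamma}<\infty\quad\text{implies}\quad r\ge\lambda .
\end{equation}

\subsection{Scenario of the proof}\label{sec-scen}
Fix $\omega>0$ such that
\begin{equation}\label{omega}
(\theta+2)\omega<\min\Big\{1-\alpha,\ \alpha-\frac\alpha\theta,\ \frac\alpha\theta\Big\},
\end{equation}
and put
$$
A=2^\theta+1,\qquad \ell_0=\lceil n^\omega\rceil,\qquad
h_n=A\ell_0^\theta+1,\qquad u_n=\lfloor n/\ell_0\rfloor .
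$$
Let $\pi_n$ be the projection of $\mathbb R^p$ onto the ball $\{|y|\le h_n\}$. Define
$$
\zeta_i=\pi_n\big(S_{i\ell_0}-S_{(i-1)\ell_0}\big)-E\pi_n(S_{\ell_0}),\qquad
\widehat S_u=\sum_{i=1}^u\zeta_i,\qquad D_n=S_n-\widehat S_{u_n}.
$$
For each $n$, the sequence $(\zeta_i)$ is stationary and centered. Each $\zeta_i$ is a $1$-Lipschitz function of its block and is bounded by $2h_n\le Cn^{\omega\theta}$.

Assuming $r>0$, we shall verify three statements.

\smallskip\noindent
{\bf(1)} The series \eqref{B} converges absolutely, and $\max_{u\le n}\|\widehat S_u-S_{u\ell_0}\|_{L^2}\to0$.

\smallskip\noindent
{\bf(2)} The family $D_n/n^\alpha$ is exponentially tight. If $r=\infty$, then $D_n$ is negligible.

\smallskip\noindent
{\bf(3)} The family $\widehat S_{u_n}/n^\alpha$ obeys the LDP with speed $v_n$ and rate function $I_B$.

\section{The proof of Theorem \ref{T1}}

Lemma \ref{L-nec} and \eqref{Zr} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii), and the corresponding implications for exponential tightness. By {\bf(2)} and {\bf(3)}, $r>0$ implies exponential tightness, and $r=\infty$ implies the MDP with the matrix \eqref{B}. Clearly (iv)$\Rightarrow$(i). It remains to verify {\bf(1)}--{\bf(3)} for $r>0$ and to prove (i)$\Rightarrow$(iv).

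\subsection{The verification of (1)}
For an interval $U$, let $M(U)$ be the maximum of $|\sum_{i\in U'}Y_i|$ over its subintervals $U'$. Put
$$
q(\ell)=P\big(M([1,\ell])>A\ell^\theta\big).
$$
Since $S_k$ has the law of $S_{\ell+k}-S_\ell$, we have
$q(\ell)\le2\ell^2\max_{\ell\le j\le2\ell}P(|S_j|>j^\theta)$. Hence
\begin{equation}\label{q}
\varlimsup_{\ell\to\infty}\ell^{-\beta}\log q(\ell)\le-r .
\end{equation}
As $P(|Y_1|>A\ell^\theta)\le q(\ell)$, all moments of $Y_1$ are finite.

Project $Y_1$ and $Y_{k+2}$ onto the ball of radius $k$. This changes them by $O(k^{-2})$ in $L^2$, and the coordinates of the projections, divided by $k$, are test variables. So the entries of $EY_1Y_{k+2}^*$ are $O(k^{-2}+k^Ce^{-c_0k^\beta})$. Thus \eqref{B} converges absolutely, and
\begin{equation}\label{var}
n^{-1}ES_nS_n^*\to B .
\end{equation}
Finally,
\begin{equation}\label{L2}
\|\pi_n(S_{\ell_0})-S_{\ell_0}\|_{L^2}\le\|S_{\ell_0}\|_{L^4}\,q(\ell_0)^{1/4}=o(n^{-1}).
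\end{equation}
The same bound holds for $|E\pi_n(S_{\ell_0})|$, and {\bf(1)} follows.

\subsection{The verification of (2)}
A \emph{cell of length $\ell$} is an interval $((i-1)\ell,i\ell]$ contained in $[1,2n]$. For a cell $U$, introduce the test variable
$$
\phi_U=1\wedge\big(M(U)-A|U|^\theta\big)_+ .
$$
Note that $E\phi_U\le q(|U|)$. Call $U$ \emph{bad} if $\phi_U=1$, and let $N_\ell$ be the number of bad cells of length $\ell$.

\begin{lemma}\label{L-count}
Let $0<\kappa<\beta$. There is $c_1>0$ such that, for all large $n$, all $\ell\ge\ell_0$ and all $N\ge1$,
$$
P(N_\ell\ge N)\le\exp\big(-c_1\ell^\beta N^\kappa\big).
$$
\end{lemma}

\begin{proof}
It suffices to consider integer $N$. For an interval $V\subset[1,2n]$, let $\Phi_N(V)$ be the maximum of $\prod_U\phi_U$ over all families of $N$ distinct cells of length $\ell$ in $V$. If there is no such family, set $\Phi_N(V)=0$. This is a test variable on $V$. It increases with $V$ and decreases with $N$. Put $\mathsf p(N)=E\Phi_N([1,2n])$. Since $P(N_\ell\ge N)\le\mathsf p(N)$, it is enough to show that
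\begin{equation}\label{pN}
\mathsf p(N)\le\exp\big(-c_1\ell^\beta N^\kappa\big).
\end{equation}

Let $N=2N'+g$ with $N',g\ge1$. In a family of $N$ cells, let $s$ be the right endpoint of the $N'$-th one. Then the last $N'$ cells lie in $(s+g\ell,2n]$. Hence
$$
\Phi_N([1,2n])\le\sum_{s=1}^{2n}\Phi_{N'}([1,s])\,\Phi_{N'}((s+g\ell,2n]),
$$
and Assumption \ref{A1} yields
\begin{equation}\label{recp}
\mathsf p(N)\le Cn^C\big(\mathsf p(N')^2+e^{-c_0(g\ell)^\beta}\big).
\end{equation}

Since $\kappa<1$, there is $\delta\in(0,1)$ with $2((1-\delta)/2)^\kappa>1$. Choose $N_0$ so that, for $N>N_0$, the number $N'=\lfloor(1-\delta)N/2\rfloor$ satisfies $2(N')^\kappa\ge N^\kappa+1$. Take $c_1>0$ with $c_1N_0^\kappa<r$ and $2c_1\le c_0\delta^\beta$.

For $N\le N_0$ we have $\mathsf p(N)\le\mathsf p(1)\le2nq(\ell)$. So \eqref{pN} holds for large $n$, by \eqref{q} and $\ell\ge n^\omega$. For $N>N_0$ we use induction. Here $g=N-2N'\ge\delta N$, so $c_0g^\beta\ge c_1(N^\kappa+1)$, and \eqref{recp} gives
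$$
\mathsf p(N)\le2Cn^Ce^{-c_1\ell^\beta}\exp\big(-c_1\ell^\beta N^\kappa\big).
$$
The factor $2Cn^Ce^{-c_1\ell^\beta}$ does not depend on $N$, and it is at most $1$ for large $n$.
\end{proof}

Fix $\sigma\in(1,\theta)$ and apply the lemma with $\kappa=\beta/\sigma$. Put $m=n^{\alpha/\theta}$, so that
$$
m^\theta=n^\alpha,\qquad m^\beta=v_n,\qquad \ell_0=o(m),\qquad m=o(n).
$$
Let $0<\delta\le K$ be constants. For large $n$ there is a number $\ell_*$ of the form $2^j\ell_0$, $j\ge1$, in $(\delta m/2,\delta m]$. Consider the event
$$
\Omega_n=\big\{N_{\ell_*}=0\big\}\cap
\big\{N_\ell<(Km/\ell)^\sigma\ \text{ for }\ell=\ell_0,2\ell_0,4\ell_0,\dots,\ell_*/2\big\}.
$$
By Lemma \ref{L-count},
\begin{equation}\label{Om}
P(\Omega_n^c)\le2nq(\ell_*)+ne^{-c_1K^\beta v_n}.
\end{equation}

We bound $D_n$ on $\Omega_n$. Cover $[1,n]$ by cells of length $\ell_*$, and bisect them repeatedly down to length $\ell_0$. Among all the cells so obtained, select the maximal bad ones. They are disjoint and shorter than $\ell_*$. There are four contributions to $D_n$.

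\begin{itemize}
\item A cell $U$ of length $\ell_0$ outside the selected cells is not bad. So $M(U)<h_n$, and $\pi_n$ does not change its sum.
\item Let $U$ be a selected cell of length $\ell$. Its parent is not bad, so the sum of the $Y_i$ over $U\cap[1,u_n\ell_0]$ has norm at most $A(2\ell)^\theta+1$. The projected block sums inside $U$ have total norm at most $h_n\ell/\ell_0\le(A+1)\ell^\theta$, because $\theta>1$. Thus $U$ contributes at most $C\ell^\theta$.
\item The interval $(u_n\ell_0,n]$ lies in one cell of length $\ell_*$, which is not bad. It contributes at most $C\ell_*^\theta$.
\item The centering constants contribute $o(1)$, by \eqref{L2}.
\end{itemize}
We sum over the dyadic lengths $\ell<\ell_*$ and use $\sigma<\theta$. On $\Omega_n$ this gives
$$
|D_n|\le C\ell_*^\theta+C\sum_{\ell}\ell^\theta(Km/\ell)^\sigma
\le C_1K^\sigma\delta^{\theta-\sigma}n^\alpha,
$$
where $C_1$ does not depend on $K$ or $\delta$. Together with \eqref{q} and \eqref{Om}, we obtain
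$$
\varlimsup_{n\to\infty}v_n^{-1}\log P\big(|D_n|>C_1K^\sigma\delta^{\theta-\sigma}n^\alpha\big)
\le-\min\big\{r(\delta/2)^\beta,\ c_1K^\beta\big\}.
$$
Taking $\delta=K\to\infty$ proves exponential tightness. If $r=\infty$, the right side equals $-c_1K^\beta$ for every $\delta$. Given $\eps$ and $K$, choose $\delta$ with $C_1K^\sigma\delta^{\theta-\sigma}\le\eps$, and then let $K\to\infty$. This shows that $D_n$ is negligible.

\subsection{The verification of (3)}
Put $t_n=n^{\alpha-1}$, $Q(a)=\frac12\langle a,Ba\rangle$ and $s_*=\alpha/\theta+2\omega$.

\begin{lemma}\label{L-lap}
For every $a\in\mathbb R^p$, uniformly in $1\le u\le n^{s_*}$,
\begin{equation}\label{lap}
\log E\exp\big(t_n\langle a,\widehat S_u\rangle\big)=t_n^2u\ell_0\big(Q(a)+o(1)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let first $u\le n^{2\omega}$. By \eqref{omega}, the centered variable $t_n\langle a,\widehat S_u\rangle$ is bounded by $Cn^{\alpha-1+(\theta+2)\omega}=o(1)$. So the left side of \eqref{lap} equals $\frac12t_n^2E\langle a,\widehat S_u\rangle^2(1+o(1))$. Now \eqref{lap} follows from {\bf(1)}, \eqref{var} and $\ell_0\to\infty$.

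Suppose that \eqref{lap} holds for every $a$, uniformly in $u\le n^s$, where $s\ge2\omega$. We extend it to $n^s<u\le n^{(s+\omega)\wedge s_*}$. Finitely many such steps prove the lemma.

Fix $\chi\in(0,\frac12)$ and put $k=\lceil n^\omega\rceil$. Cut $[1,u]$ into $2k$ intervals, alternately long and short, of lengths $(1-\chi^2)u/k+O(1)$ and $\chi^2u/k+O(1)$. Since $n^\omega/2\le u/k\le n^s$, all these lengths lie in $[1,n^s]$ for large $n$. Write $\widehat S_u=\Sigma'+\Sigma''$, where $\Sigma'$ collects the long intervals and $\Sigma''$ the short ones. Let $\psi(a)$, $\psi'(a)$, $\psi''(a)$ be the values of
$(t_n^2u\ell_0)^{-1}\log E\exp(t_n\langle a,\cdot\,\rangle)$
for $\widehat S_u$, $\Sigma'$, $\Sigma''$, respectively.

For one of the intervals $U$, put $\zeta(U)=\sum_{i\in U}\zeta_i$. For large $n$,
$$
\exp\big(t_n\langle a,\zeta(U)\rangle-2t_n|a|h_n|U|\big)
$$
is a test variable. Hence \eqref{prod} gives
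\begin{equation}\label{fact}
\Big|Ee^{t_n\langle a,\Sigma'\rangle}-\prod_{U\text{ long}}Ee^{t_n\langle a,\zeta(U)\rangle}\Big|
\le Cn^C\exp\big(2t_n|a|h_nu-c(u/k)^\beta\big).
\end{equation}
Using $\alpha\beta/\theta=2\alpha-1$ and \eqref{omega}, we find that
$$
\frac{t_nh_nu}{(u/k)^\beta}\le Cn^{\alpha-1+\omega\theta+(1-\beta)s_*+\omega\beta}
\le Cn^{\alpha/\theta-\alpha+(\theta+2)\omega}\to0 .
$$
So the right side of \eqref{fact} is at most $\exp(-cn^{\omega\beta})$ for large $n$. The product in \eqref{fact} is at least $1$ by Jensen's inequality, and $t_n^2u\ell_0\ge n^{-1}$. We may therefore take logarithms and apply the induction hypothesis to each factor. The short intervals are treated in the same way. Uniformly in $u$, we get
$$
\psi'(a)=(1-\chi^2)Q(a)+o(1),\qquad \psi''(a)=\chi^2Q(a)+o(1).
$$
By H\"older's inequality,
\begin{align*}
\psi(a)&\le(1-\chi)\,\psi'\Big(\frac a{1-\chi}\Big)+\chi\,\psi''\Big(\frac a\chi\Big),\\
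\psi'\big((1-\chi)a\big)&\le(1-\chi)\,\psi(a)+\chi\,\psi''\Big(-\frac{1-\chi}\chi\,a\Big).
\end{align*}
Thus
$$
(1-\chi)(1-\chi-\chi^2)Q(a)+o(1)\le\psi(a)\le(1+2\chi)Q(a)+o(1),
$$
and it remains to let $\chi\to0$.
\end{proof}

By \eqref{omega}, $n^{s_*}=o(u_n)$. Cut $[1,u_n]$ into intervals of lengths alternately $\lfloor n^{s_*}\rfloor$ and $\lfloor n^{s_*-\omega}\rfloor$, the last one possibly shorter. Write again $\widehat S_{u_n}=\Sigma'+\Sigma''$. The long intervals have total length $(1+o(1))n/\ell_0$, and the short ones have total length $o(n/\ell_0)$.

Replace the interval sums in $\Sigma'$ by independent copies, and call the result $\Sigma'_*$. Since $v_n/n^\alpha=t_n$ and $nt_n^2=v_n$, Lemma \ref{L-lap} gives
$$
v_n^{-1}\log E\exp\big(v_n\langle a,\Sigma'_*/n^\alpha\rangle\big)\to Q(a).
$$
The limit is finite and differentiable everywhere. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $\Sigma_*'/n^\alpha$ obeys the LDP with rate function $I_B$, whether or not $B$ is singular. The gaps satisfy $n^{(s_*-\omega)\beta}/v_n=n^{\omega\beta}\to\infty$, so Lemma \ref{L-dec} transfers this LDP to $\Sigma'/n^\alpha$. The same argument applies to $\Sigma''$ with the limit $0$ in place of $Q$, and shows that $\Sigma''$ is negligible. This proves {\bf(3)}.

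\subsection{The functional MDP}
Assume (i), so that \eqref{Krho} holds with $\rho=cK^2$ for every $K$. Apply \eqref{max} with $\lceil\delta n\rceil$ in place of $n$ and $K=\eps\delta^{-\alpha}/4$. By stationarity and a union bound,
\begin{equation}\label{mod}
\varlimsup_{n\to\infty}v_n^{-1}\log
P\Big(\max_{k,l\le n,\ |k-l|\le\delta n}|S_k-S_l|>\eps n^\alpha\Big)\le-\frac{c\eps^2}\delta .
\end{equation}
The right side tends to $-\infty$ as $\delta\to0$. Together with $S_0=0$, this is the usual criterion for exponential tightness of $\mathbf S_n/n^\alpha$ in $C([0,1],\mathbb R^p)$ (see \cite{Pu}).

Let $0=s_0<s_1<\dots<s_l\le1$. Remove the first $g_n=\lceil n^\alpha\rceil$ summands from each increment $S_{\lfloor ns_j\rfloor}-S_{\lfloor ns_{j-1}\rfloor}$. By \eqref{mod}, the removed sums and the interpolation errors are negligible. By (i), the $j$-th shortened increment obeys the MDP with the matrix $(s_j-s_{j-1})B$. Independent copies of these increments obey the joint LDP with the sum of the rate functions. Since $\alpha\beta>2\alpha-1$, we have $g_n^\beta/v_n\to\infty$. So Lemma \ref{L-dec}, with the $j$-th increment placed in the $j$-th factor of $(\mathbb R^p)^l$, gives the same joint LDP for the increments themselves.

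The finite-dimensional LDPs and exponential tightness yield the LDP for $\mathbf S_n/n^\alpha$ \cite[Theorem 4.6.1 and Corollary 4.2.6]{DZ}. Its rate function is the supremum of the finite-dimensional ones. By \cite[Lemma 5.1.6]{DZ}, applied to the Gaussian law with covariance $B$, this supremum is the rate function of the functional MDP. \qed

\section{The proof of Theorem \ref{T2}}

By the triangle inequality, \eqref{cplx} implies \eqref{cpl}, so Theorem \ref{T1} applies to the stationary chain. Summing \eqref{cplx}, we also get
\begin{equation}\label{late}
P\Big(\sum_{k\ge\ell}|H(X_k^x)-H(X_k)|>1\Big)\le Ce^{-c\ell^\beta}.
\end{equation}

Suppose that the functional MDP holds for $(S_n^x)$. Then $S_{2n}^x-S_n^x$ obeys the MDP. By \eqref{late} and $\beta>2\alpha-1$, it differs negligibly from $S_{2n}-S_n$, which has the law of $S_n$. Hence $r=\infty$.

Next put $N=\lceil n^{\theta/\alpha}\rceil$, so that $N^\alpha\sim n^\theta$, $v_N\sim n^\beta$ and $n=o(N)$. Fix $\delta\in(0,1)$. For large $n$, the event in \eqref{start} forces the normalized path with horizon $N$ into the closed set $\{\varphi:\sup_{t\le\delta}|\varphi(t)|\ge\eps/2\}$. On this set the rate function is at least $c\eps^2/\delta$. Letting $\delta\to0$ gives \eqref{start}.

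Conversely, let $r=\infty$ and let \eqref{start} hold. The stationary sums obey the functional MDP, so by the preceding argument they satisfy \eqref{start} too. With $\ell=\lceil Kn^{\alpha/\theta}\rceil$,
$$
\max_{k\le n}|S_k^x-S_k|\le\max_{k\le\ell}|S_k^x|+\max_{k\le\ell}|S_k|
+\sum_{k\ge\ell}|H(X_k^x)-H(X_k)|.
$$
For fixed $K$ the first two terms on the right are negligible. By \eqref{late}, the third exceeds $1$ with probability at most $Ce^{-cK^\beta v_n}$. Since $K$ is arbitrary, the left side is negligible. \qed

\section{The proofs of Theorem \ref{T3} and Corollary \ref{C}}

In this section $\beta=1$ and $\theta=1/\gamma$.

\subsection{Ergodic property}\label{sec-erg}
Assume \eqref{RT}. Since $T'\ge1$, $P(R>0)>0$, and $R,T'$ are independent, both $R$ and $T$ belong to $\W$. For every $j\ge1$,
$$
\sum_{i\ge0}(E\varrho_1^j)^i\le ET^j<\infty .
$$
So $E\varrho_1^j<1$ for all $j$. Hence $\varrho_1\le1$ a.s.\ and $E\varrho_1<1$.

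We use backward iteration, as in Diaconis and Freedman \cite{DF}. The $i$-th step of the sequence $f(\cdot,\xi_1)\circ\dots\circ f(\cdot,\xi_i)(o)$ has length at most $\varrho_1\cdots\varrho_{i-1}\eta_i$. So the sequence converges, and its limit is within distance $R$ of $o$. The law $\mu$ of the limit is invariant. It is the only invariant law, because $d(X_n^x,X_n^y)\le\varrho_1\cdots\varrho_n\,d(x,y)\to0$ a.s.

Fix $\bar\varrho\in(E\varrho_1,1)$. By \eqref{H} and Markov's inequality,
$$
E\big(1\wedge|H(X_n^x)-H(X_n)|\big)\le Ct^c+t^{-1}\bar\varrho^{\,n}\big(d(x,o)+ER\big).
$$
The choice $t=\bar\varrho^{\,n/2}$ gives \eqref{cplx} for every $x$. By Theorems \ref{T1} and \ref{T2} and the linear growth of $H$, part (a) is reduced to
\begin{equation}\label{crude}
\lim_{n\to\infty}\frac1n\log P\Big(\sum_{k<n}d(X_k,o)>\eps n^\theta\Big)=-\infty,\qquad\eps>0,
\end{equation}
both for the stationary chain and for $X_0=x$.

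\subsection{The verification of \eqref{crude}}
Iterating $d(X_k,o)\le\varrho_kd(X_{k-1},o)+\eta_k$, we obtain
\begin{equation}\label{iter}
\sum_{k<n}d(X_k,o)\le d(X_0,o)\,T+\sum_{i\le n}\eta_i\sum_{k\ge i}\varrho_{i+1}\cdots\varrho_k .
\end{equation}
The variable $d(X_0,o)$ is independent of $T$, and it is either constant or stochastically dominated by $R$. So the first term on the right belongs to $\W$, which gives the required bound for it.

For the second term, cut the time axis into epochs. An epoch ends as soon as the product of its $\varrho_i$ is at most $\frac12$. Let $\nu_l$ be the length of the $l$-th epoch, and let $w_l$ be the sum of its $\eta_i$. The pairs $(\nu_l,w_l)$ are i.i.d. If $i$ lies in the epoch $l$ and $k\ge i$ lies in the epoch $l+j$, then $\varrho_{i+1}\cdots\varrho_k\le2^{1-j}$. So the second term in \eqref{iter} is at most
\begin{equation}\label{epoch}
\sum_{j\ge0}2^{1-j}\Sigma_j,\qquad\text{where }\Sigma_j=\sum_{l\le n}w_l\nu_{l+j}.
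\end{equation}

\begin{lemma}
The variables $w_1\nu_2$ and $w_1\nu_1$ belong to $\W$.
\end{lemma}

\begin{proof}
For $i\le\nu_1$ we have $\varrho_1\cdots\varrho_{i-1}>\frac12$. Hence $w_1\le2R$ and $\nu_1\le2T$, and $w_1\nu_2$ is stochastically dominated by $4RT'$.

For an interval $U=(s,t]$, possibly empty, put
$$
R(U)=\sum_{i\in U}\varrho_{s+1}\cdots\varrho_{i-1}\eta_i,\qquad
T(U)=1\vee\sum_{i\in U}\varrho_{s+1}\cdots\varrho_{i-1}.
$$
For disjoint $U$ and $U'$, the product $R(U)T(U')$ is stochastically dominated by $RT'$.

Split $[1,k]$ into intervals $U_1,U_2$ of lengths $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. On the event $\{\nu_1=k,\ w_1\nu_1>x\}$, every product of distinct factors from $\varrho_1,\dots,\varrho_{k-1}$ exceeds $\frac12$. So both $T(U_1)$ and $T(U_2)$ are at least $1\vee\frac12\lfloor k/2\rfloor\ge k/6$, and one of $R(U_1)$, $R(U_2)$ exceeds $x/(4k)$. Summing over $k\le x$, we get
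$$
P(w_1\nu_1>x)\le P(2T>x)+2xP(RT'>x/24).
$$
Hence $w_1\nu_1\in\W$.
\end{proof}

The terms of $\Sigma_0$ are independent. For $j\ge1$, split the terms of $\Sigma_j$ according to the parity of $\lfloor l/j\rfloor$. Within each of the two groups the pairs $\{l,l+j\}$ are disjoint, so the terms are independent copies of $w_1\nu_2$.

Given $\lambda>0$, choose $K$ such that $E\exp(\lambda(\zeta-K)_+^\gamma)\le2$ for $\zeta=w_1\nu_1$ and for $\zeta=w_1\nu_2$. The function $x^\gamma$ is subadditive, so Chernoff's inequality gives
$$
P(\Sigma_j>Kn+2x)\le2^{n+1}e^{-\lambda x^\gamma}.
$$
Take $x=2^{j/2}\eps n^\theta$. The sum \eqref{epoch} is then at most $4Kn+14\eps n^\theta$ outside an event of probability at most
$$
2^{n+1}\sum_{j\ge0}\exp\big(-\lambda\eps^\gamma2^{j\gamma/2}n\big).
$$
Since $\theta>1$, and $\lambda$ and $\eps$ are arbitrary, \eqref{crude} follows. Part (a) is proved.

\subsection{The affine recursion}
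In part (b), sufficiency follows from (a). Assume the MDP, so that $Z\in\W$ by Lemma \ref{L-nec}. The variable $X_0$ has the law of $R$ and is independent of $T$. Since $X_k\ge\varrho_1\cdots\varrho_kX_0$ and $\sum_{k<n}X_k=S_n+nER$,
$$
X_0T\le Z+n(1+ER)+X_0\sum_{k\ge n}\varrho_1\cdots\varrho_k .
$$
The last term has mean at most $Ce^{-cn}$. Taking $n=\lfloor x/(3+3ER)\rfloor$, we get, for large $x$,
$$
P(RT'>x)\le P(Z>x/3)+Ce^{-cx}.
$$
As $\gamma<1$, this gives \eqref{RT}. \qed

\subsection{The proof of Corollary \ref{C}}
Note that $1+b=\gamma/(1-\gamma)=(2+b)\gamma$. Put $G(s)=P(\varrho_1>1-s)$.

Assume \eqref{edge}. Then $E\varrho_1<1$. The variable $R$ is at most $\eta_1+\dots+\eta_n$ plus a nonnegative remainder with mean at most $Ce^{-cn}$. So $P(R>Kn+1)\le Ce^{-cn}$ for a large constant $K$, and $R$ has an exponential moment. The same is true of $T$. By Young's inequality,
$$
(RT')^\gamma\le\eps R+C_\eps(T')^{1+b}.
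$$
It therefore suffices to prove that $t^{-1-b}\log P(T>t)\to-\infty$. For $b<0$ this follows from the exponential moment.

For $b\ge0$ we use a comparison with geometric variables, known from Goldie and Gr\"ubel \cite{GG} and Hitczenko and Weso\l owski \cite{HW}. If $G(s)=0$ for some $s$, then $T$ is bounded. Otherwise take $s$ so small that $G(s)<1$. Let $\tau_0,\tau_1,\dots$ be the successive waiting times for indices with $\varrho_i\le1-s$. They are i.i.d., $P(\tau_0>k)=G(s)^k$, and
$$
T\le\sum_{j\ge0}(1-s)^j\tau_j .
$$
If $e^u=G(s)^{-1/2}$, then $Ee^{u\tau_0}=(1+\sqrt{G(s)})e^u\le2e^u$. By independence and Jensen's inequality, $Ee^{uT}\le(2e^u)^{1/s}$. Hence
$$
P(T>2/s)\le\big(2\sqrt{G(s)}\big)^{1/s},
$$
and \eqref{edge} gives the required limit.

Conversely, assume \eqref{RT} and the lower bound on the tail of $\eta_1$. By Section \ref{sec-erg}, $\varrho_1\le1$ and $P(\varrho_1=1)<1$. This is \eqref{edge} when $b<0$. Let $b\ge0$ and $s\le\frac12$. If $\varrho_i>1-s$ for all $i\le1/s$, then $T\ge s^{-1}(1-s)^{1/s}\ge1/(4s)$. Since $R\ge\eta_1$, for small $s$ we have
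$$
P\big(RT'>s^{-2-b}/4\big)\ge\exp\big(-Cs^{-1-b}\big)\,G(s)^{1/s}.
$$
Take logarithms and multiply by $s^{1+b}$. The left side tends to $-\infty$ by \eqref{RT}, and \eqref{edge} follows. \qed

\section{Two examples}\label{sec-ex}

\subsection{The law of one summand does not decide}
Let $X_n=\varrho_nX_{n-1}+\eta_n$ and $H(x)=x-ER$, where $\eta_1$ is exponentially distributed. Apply Theorem \ref{T3}(b) and Corollary \ref{C}. If $\varrho_1$ is uniform on $[0,1]$, the MDP holds exactly for $\alpha\le\frac23$. If $\varrho_1$ is uniform on $\{\frac12,1\}$, it holds exactly for $\alpha<\frac23$.

In both cases Assumption \ref{A1} holds with $\beta=1$, and $Y_1$ has an exponential moment. Independent summands with the same law obey the MDP for every $\alpha\in(\frac12,1)$.

\subsection{The restriction $\alpha<1/(2-\beta)$}
Let $0<\beta<1$, and consider on $\{0,1,2,\dots\}$ the chain
$$
X_n=\max(X_{n-1}-1,\xi_n),\qquad P(\xi_1\ge k)=e^{-k^\beta},\quad k\ge0 .
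$$
The law $\mu$ of $\sup_{j\ge0}(\xi_{j+1}-j)$ is invariant. It satisfies
$$
\mu_0:=\mu(\{0\})=\prod_{j\ge1}\big(1-e^{-j^\beta}\big)>0,\qquad
e^{-n^\beta}\le\mu([n,\infty))\le Ce^{-cn^\beta}.
$$
Two trajectories started in $[0,n]$ coincide at time $n$. So \eqref{cpl} holds for every $H$.

Take $H(x)=\mu_0-\mathbf 1_{\{x=0\}}$. Then $|H|\le1$, so $Z=0$ and \eqref{Z} holds. Suppose that the MDP holds for some $\alpha\in[1/(2-\beta),1)$, that is, with $\gamma\ge\beta$. Then it holds for $2H/\mu_0$ as well. By Lemma \ref{L-nec}, the variable $\widetilde Z$ built from $2H/\mu_0$ belongs to $\W$. But on $\{X_0\ge n\}$ we have $S_n=n\mu_0$, and hence $\widetilde Z\ge n$. Thus $P(\widetilde Z\ge n)\ge e^{-n^\beta}$, a contradiction.

\appendix
\section{Decoupling of distant blocks}

\begin{lemma}\label{L-dec}
Let Assumption \ref{A1} hold. For each $n$, let $V_1,\dots,V_{k_n}$ be $1$-Lipschitz functions of the $Y_i$, with values in a fixed Euclidean space. Suppose that they depend on successive subintervals of $[1,2n]$ separated by at least $g_n$ indices, where $g_n^\beta/v_n\to\infty$. Let $\widetilde V_j$ be independent, with $\widetilde V_j$ distributed as $V_j$. If $\widetilde\Gamma_n=n^{-\alpha}\sum_j\widetilde V_j$ obeys the LDP with speed $v_n$ and a good rate function, then $\Gamma_n=n^{-\alpha}\sum_jV_j$ obeys the same LDP.
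\end{lemma}

\begin{proof}
Put $\delta_n=Cn^Ce^{-c_0g_n^\beta}$, so that $v_n^{-1}\log\delta_n\to-\infty$. By \eqref{prod},
$$
\big|Ee^{i\langle z,\Gamma_n\rangle}-Ee^{i\langle z,\widetilde\Gamma_n\rangle}\big|\le(1+|z|)^2\delta_n
\quad\text{for all }z .
$$
By Fourier inversion, $|E\varphi(\Gamma_n)-E\varphi(\widetilde\Gamma_n)|\le C_\varphi\delta_n$ for every smooth compactly supported $\varphi$. Take $\varphi$ between the indicators of the closed balls with center $y$ and radii $t$ and $2t$. Using $\varphi$ and $1-\varphi$, we obtain
\begin{align*}
P(|\Gamma_n-y|\le t)&\le P(|\widetilde\Gamma_n-y|\le2t)+C_t\delta_n,\\
P(|\Gamma_n-y|>2t)&\le P(|\widetilde\Gamma_n-y|>t)+C_t\delta_n,
\end{align*}
and the same inequalities with $\Gamma_n$ and $\widetilde\Gamma_n$ interchanged. The second inequality gives exponential tightness of $\Gamma_n$. The first shows that, as $t\to0$, the two families have the same upper and lower exponential rates for small balls. These two facts imply the LDP \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}.
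\end{proof}

\end{document}
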